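# Overbooked Restricted Target Wake Time for Sporadic Real-Time Flows: Capacity Under a Retry Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Target Wake Time (R-TWT) protects a real-time flow with reserved service periods. When packets are rare compared with their deadline, almost all of this airtime is wasted. We determine how many more flows can be served if several flows may hold the same slot. We consider identical Poisson flows with FIFO queues, a retry limit $R$, independent channel errors of probability $p$, and no backoff or carrier sensing. At most a fraction $\varepsilon$ of the packets may be lost or late, where $p^R<\varepsilon<(1-(1-p)/e)^R$. We work in the limit where the deadline is long compared with a slot and short compared with the inter-packet interval. We construct schedules that carry an explicit load $\eta(R,p,\varepsilon)$, whereas the load of any dedicated schedule tends to zero. We prove that no schedule fixed in advance carries more than $1.126\,\eta$. If $\eta\le0.3(1-p)$, the capacity is exactly $\eta$. The converse assumes nothing about the distribution of retransmissions and rests on a correlation inequality. The optimal schedules bunch the slots of a flow together, and even spacing can be strictly worse.

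## I. Introduction

Real-time applications need their packets delivered within a few milliseconds with very high probability. Wi-Fi 7 supports them with R-TWT, which reserves periodic service periods (SPs) for the members of an agreement. Belogaev et al. [1] model a Poisson flow that has its SPs to itself, runs no random access inside them, and makes at most $R$ attempts per packet. They use the model to maximize the number of flows that meet a delay target. In their experiments the best choice is always one slot per SP. They also point out that dedicated SPs scale poorly.

The scaling problem is most severe for event-driven traffic such as alarms. A flow needs about one slot per deadline or more, however rarely it sends, so no tuning of a dedicated schedule helps. The smallest change that can help is to *overbook*: give a slot to several flows and leave the stations as they are. Collisions then consume the same $R$ attempts that protect against channel errors. How far can overbooking raise the capacity?

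Several lines of work are close to this question. Recent studies of wake schedules and reservation calendars concern exclusive reservations [2], [3]. Kotaba et al. [4] design shared repetition patterns for reliable access. Dhillon et al. [5] optimize random access under a retry limit and a deadline, approximating the retransmissions by a Poisson process. Non-adaptive conflict resolution with acknowledgments has been studied up to the order of growth of its latency [6], [7]. Without a retry limit or a common clock, acknowledgment-based protocols have capacity below $0.531$ [8], and all backoff protocols are unstable [9]. Resolving collisions in successively smaller stages is an established idea in communication [10] and hashing [11], and our construction uses it.

The difficulty lies in the converse. The access point knows which flows share each slot. It might therefore arrange the later slots so that retransmissions meet less often than Poisson traffic would. To our knowledge, no published work determines the capacity under a retry limit when all such schedules are allowed.

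For sporadic flows, we show that this freedom brings no gain whenever the optimal load of a first-attempt slot is at most $5/6$. This includes the retry limit and reliability level used in [1]. For the other parameters in our range, the gain is at most $12.6\%$. The main step is a bound on the probability that exactly one of many increasing events occurs. The closest earlier inequality, due to Gladkov [12], agrees with the Poisson value only to second order in the load. Ours is exact up to load $5/6$.

Section II describes the system. Section III states and proves the results. Section IV evaluates them, and Section V concludes.

## II. System model

Time is divided into slots of duration $S$, each holding one attempt and its acknowledgment. There are $M$ independent Poisson flows of intensity $\lambda$. Each has an unbounded FIFO queue, which is initially empty.

A *schedule* assigns a set of member flows to every slot. It is fixed in advance and is otherwise arbitrary. It is *dedicated* if no slot has more than one member.

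Every member whose queue is nonempty at the start of a slot transmits its head-of-line packet. Each slot suffers a channel error with probability $p\in[0,1)$, independently of other slots and of the arrivals. We write $q=1-p$. An attempt succeeds if it is alone in the slot and there is no error. A packet leaves its queue at the end of the slot in which it succeeds or fails for the $R$-th time.

A packet is *timely* if it is delivered within time $d\ge S$ of its arrival. The *violation ratio* of a flow is

$$
\limsup_{H\to\infty}\frac{\mathbb E[\text{number of its arrivals in }[0,H)\text{ that are not timely}]}{\lambda H}.
$$

This ratio pools loss and lateness. For example, a loss probability of $10^{-3}$ together with a $99.9\%$ delay percentile, as in [1], gives about $2\cdot10^{-3}$.

The *capacity* $C$ is the largest $M$ for which some schedule keeps the violation ratio of every flow at most $\varepsilon$. We express it as a *load* $C\lambda S$, in packets per slot. We put $a=\lambda d$ and consider the *sporadic limit*

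$$
a\to0,\qquad d/S\to\infty,\qquad R,\ p,\ \varepsilon\ \text{fixed}.
$$

A slot can deliver on time only packets that arrived within the preceding time $d$. Each flow therefore needs at least $(1-\varepsilon)/d$ slots per unit time. Hence every dedicated schedule satisfies

$$
M\lambda S\le \frac{a}{1-\varepsilon}, \tag{1}
$$

and its load vanishes in the sporadic limit.

## III. Analytical model

### A. Notations and main result

Suppose for the moment that the $j$-th attempt of each packet is made in a slot with Poisson traffic of mean $g_j$. The probability of failing the first $j$ attempts would be

$$
s_0=1,\qquad s_j=s_{j-1}\left(1-qe^{-g_j}\right),
$$

and the $j$-th attempts would consume $s_{j-1}/g_j$ slots per packet. We therefore define $\eta=\eta(R,p,\varepsilon)$ by

$$
\frac1\eta=\min\left\{\sum_{j=1}^R\frac{s_{j-1}}{g_j}\ :\ g_1,\dots,g_R>0,\ \ s_R\le\varepsilon\right\}. \tag{2}
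$$

Throughout, we assume that $p^R<\varepsilon<(1-q/e)^R$.

To solve (2), charge $\Lambda>e/q$ slots for a lost packet and set

$$
v_R=\Lambda,\qquad v_{j-1}=\min_{\gamma>0}\left[\frac1\gamma+\left(1-qe^{-\gamma}\right)v_j\right]. \tag{3}
$$

If $v_j>e/q$, differentiation shows that the minimum is attained at the unique $g_j\in(0,1)$ satisfying the first of the relations

$$
\frac{e^{g_j}}{g_j^2}=qv_j,\qquad k_j:=v_j-v_{j-1}=\frac{1-g_j}{g_j^2}. \tag{4}
$$

The second relation follows by substitution. Since $1/\gamma\ge e^{1-\gamma}$, we also get $v_{j-1}>e/q$, so the recursion continues. Thus $v_0<\dots<v_R$ and $g_1>\dots>g_R$.

As $\Lambda$ grows from $e/q$ to infinity, every $g_j$ decreases continuously from $1$ to $0$. So $s_R$ decreases from $(1-q/e)^R$ to $p^R$, and we fix the value of $\Lambda$ for which $s_R=\varepsilon$. By (3), $v_0$ is the minimum of $\sum_j s_{j-1}/g_j+\Lambda s_R$ over all loads. Hence the loads (4) solve (2), and

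$$
v_0=\frac1\eta+\Lambda\varepsilon. \tag{5}
$$

**Theorem 1.** Let $\rho=1$ if $g_1\le5/6$, and let $\rho=e(\sqrt2-1)<1.126$ otherwise.

(a) For all $\lambda,d,S$ with $2R\Lambda a<1/\eta$,

$$
C\lambda S\le\frac{\rho}{1/\eta-2R\Lambda a}.
$$

(b) In the sporadic limit, $\liminf C\lambda S\ge\eta$. This load is approached with $R$ single-slot agreements per flow, all having the same period.

In particular, if $g_1\le5/6$, then $C\sim\eta/(\lambda S)$ in the sporadic limit.

The condition $g_1\le5/6$ holds whenever $\eta\le0.3q$. Indeed, in that case (5) gives $qv_1>q/\eta\ge10/3>e^{5/6}/(5/6)^2$, and (4) applies.

### B. A correlation inequality

Let $E_1,\dots,E_n$ be increasing events of finitely many independent bits. They will represent the packets that transmit in one slot.

**Table I. Variables used in Sections III-B and III-C.**

| Symbol | Meaning |
|---|---|
| $Z$ | number of events $E_u$ that occur |
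| $x_u$ | $\Pr\{E_u\}$ |
| $c_u$ | probability that $E_u$ occurs and no other event does |
| $b,\ c$ | $\Pr\{Z=0\}$ and $\Pr\{Z=1\}=\sum_uc_u$ |
| $\mu,\ \xi$ | $\mathbb E Z=\sum_ux_u$ and $\max_ux_u$ |

We use Harris's inequality [13]: two increasing functions of independent bits have nonnegative covariance.

The next lemma is an ordered form of the Marica–Schönheim inequality on set differences [14]. Rank arguments for inequalities of that kind are known; see [15].

**Lemma 1.** We have

$$
\sum_{u=1}^n c_u\Pr\{\text{none of }E_1,\dots,E_u\text{ occurs}\}\le b(1-b), \tag{6}
$$

and consequently

$$
c\left(\mathbb E\frac1{Z+1}-\xi\right)\le b(1-b). \tag{7}
$$

*Proof.* Let $\mathcal B=\{Z=0\}$. Let $\mathcal C_u$ be the event that only $E_u$ occurs, and $\mathcal D_u$ the event that none of $E_1,\dots,E_u$ occurs. Put $\mathcal C_{n+1}=\mathcal D_{n+1}=\mathcal B$. For two independent configurations $\omega,\omega'$, inequality (6) says that

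$$
\Pr\{\omega\in\mathcal C_u\text{ and }\omega'\in\mathcal D_u\text{ for some }u\le n+1\}\le\Pr\{\omega\in\mathcal B\}. \tag{8}
$$

Condition on the set $I$ of bits where $\omega$ and $\omega'$ differ, and on their common values outside $I$. Identify a configuration with its set of ones in $I$. Then $\omega$ is a uniform subset of $I$, and $\omega'=I\setminus\omega$.

List the sets $A_1,\dots,A_m$ counted on the left of (8), so that $A_r\in\mathcal C_{u_r}$ and $I\setminus A_r\in\mathcal D_{u_r}$. Order them by increasing $u_r$, breaking ties by nonincreasing size. The list has two properties.

1. If $r<l$, then $A_r\not\subseteq A_l$. For $u_r=u_l$ this follows from the sizes. Otherwise $E_{u_r}$ occurs at $A_r$ but not at $A_l$.
2. If $r\le l$, then $A_r\setminus A_l\in\mathcal B$. This set lies below $A_r$, which excludes every event except possibly $E_{u_r}$. It also lies below $I\setminus A_l$, which excludes $E_1,\dots,E_{\min(u_l,n)}$.

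Consider the $m\times m$ matrix

$$
Q_{rl}=\sum_{F\subseteq I,\ F\in\mathcal B}(-1)^{|F|}\,\mathbf 1\{F\subseteq A_r\}\,\mathbf 1\{F\cap A_l=\varnothing\}.
$$

Its rank is at most the number of subsets of $I$ in $\mathcal B$. For $r\le l$, property 2 shows that the nonzero terms are indexed by all subsets of $A_r\setminus A_l$, because $\mathcal B$ is decreasing. By property 1, the sum equals $1$ for $r=l$ and $0$ for $r<l$. So $Q$ is triangular with rank $m$. This proves (8) conditionally, and hence (6).

Now average (6) over all orderings of the events. If $E_u$ does not occur, it precedes all $Z$ occurring events with probability $1/(Z+1)$. The coefficient of $c_u$ is therefore at least $\mathbb E[1/(Z+1)]-x_u$, which gives (7). ∎

### C. The value of one slot

Suppose that the $u$-th transmission costs $k_u$ and earns $w_u$ if it is alone. The hypothesis below says that no Poisson slot earns more than one unit in expectation. The lemma extends this to dependent transmissions.

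**Lemma 2.** Suppose that $w_u,k_u\ge0$ and

$$
w_ue^{-\gamma}-k_u\le1/\gamma\qquad\text{for all }\gamma>0\text{ and all }u. \tag{9}
$$

As $\xi\to0$, with $\mu$ and the weights bounded by fixed constants,

$$
\Delta:=\sum_u(w_uc_u-k_ux_u)\le e(\sqrt2-1)+o(1).
$$

If moreover $k_u\ge6/25$ for all $u$, then $\Delta\le1+o(1)$.

*Proof.* Take any sequence of systems with $\xi\to0$. Pass to a subsequence along which $\Delta,b,c,\mu$ and $J=\mathbb E[1/(Z+1)]$ converge, and use the same letters for the limits.

Harris's inequality gives $\Pr\{Z=0\}\ge\prod_u(1-x_u)$, so $b\ge e^{-\mu}>0$. If $b=1$, then $c=0$ and $\Delta\le0$. Otherwise put

$$
\gamma=-\ln b\in(0,\mu],\qquad y=c/b.
$$

*Step 1: removing the weights.* Before the limit, Harris's inequality also gives $c_u\le x_u(b+\xi)$. Write $y_u=c_u/(b+\xi)\le x_u$. Then

$$
\Delta=\sum_uy_u\big(w_u(b+\xi)-k_u\big)-\sum_uk_u(x_u-y_u).
$$

In the limit, $\sigma:=\mu-y\ge0$ and

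$$
\Delta\le y\,\sup(wb-k)-k_*\sigma. \tag{10}
$$

Here $k_*$ is $0$ for the first claim and $6/25$ for the second. The supremum is over the pairs $(w,k)$ that satisfy (9), $w\ge0$ and $k\ge k_*$. By (9), it is at most $1/\gamma$.

*Step 2: the first claim.* Inequality (7) becomes

$$
yJ\le1-b. \tag{11}
$$

Since $J\ge b+c/2$, it follows that

$$
b\left(1+y+\frac{y^2}2\right)\le1,\qquad\text{and so}\qquad c\le\frac{y}{1+y+y^2/2}\le\sqrt2-1. \tag{12}
$$

This consequence is the limiting form of Gladkov's inequality [12].

Let $\rho_0=e(\sqrt2-1)$. If $\gamma\le1$, then

$$
1+y+y^2/2\le e^\gamma\le1+\gamma+(e-2)\gamma^2\le1+\rho_0\gamma+\rho_0^2\gamma^2/2.
$$

Hence $\Delta\le y/\gamma\le\rho_0$. If $\gamma>1$, use $w\le e(k+1)$, which follows from (9). Then $wb-k\le eb+(eb-1)k\le eb$, so $\Delta\le ec\le\rho_0$.

*Step 3: the second claim when $y\le\gamma$ or $y\ge8/5$.* If $y\le\gamma$, then (10) gives $\Delta\le1$. If $y\ge8/5$, use $w\le e^{5/6}(k+6/5)$, again from (9). With (12) and $k\ge6/25$,

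$$
y(wb-k)=wc-yk\le0.954\,(k+1.2)-1.6k<1.
$$

*Step 4: the second claim when $\gamma<y<8/5$.* For integers $z\ge0$,

$$
\frac1{z+1}=\frac12-\frac z{12}+\frac{\mathbf 1\{z=0\}}2+\frac{\mathbf 1\{z=1\}}{12}+\chi(z), \tag{13}
$$

where $\chi(0)=\chi(1)=0$ and $\chi(z)=(z-2)(z-3)/(12(z+1))$ for $z\ge2$. The function $\chi$ is nonnegative, nondecreasing and convex on the integers.

Replacing the indicators of the $E_u$ by independent copies can only decrease $\mathbb E\chi(Z)$; this comparison is standard [16]. To see it, replace them one at a time and write

$$
\chi(Y+\mathbf 1_{E_u})=\chi(Y)+\mathbf 1_{E_u}\big(\chi(Y+1)-\chi(Y)\big),
$$

where $Y$ is the sum of the other indicators. The last factor is increasing in the bits, so Harris's inequality applies.

The independent sum converges in law to a Poisson variable of mean $\mu\ge\gamma$. By Fatou's lemma and monotonicity, $\liminf\mathbb E\chi(Z)\ge\mathbb E\chi(P)$, where $P$ is Poisson with mean $\gamma$. Take expectations of (13) for $Z$ and for $P$, and subtract. Since $\Pr\{P=0\}=b$, $\Pr\{P=1\}=\gamma b$ and $\mathbb E[1/(P+1)]=(1-b)/\gamma$, we obtain

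$$
J\ge\frac{1-b}\gamma+\frac{c-\gamma b}{12}-\frac{\mu-\gamma}{12}
=\frac{1-b}\gamma-\frac{(y-\gamma)(1-b)+\sigma}{12}.
$$

Substituting in (11) and rearranging gives

$$
\left(\frac y\gamma-1\right)(12-y\gamma)\le\frac{y}{1-b}\,\sigma .
$$

By (12), $y/(1-b)\le y+2/(2+y)$. This bound increases with $y$ and is less than $2.16$ at $y=8/5$. Also, $12-y\gamma\ge9.44$. Therefore

$$
\frac y\gamma-1\le\frac{2.16}{9.44}\,\sigma\le\frac6{25}\,\sigma,
$$

and (10) gives $\Delta\le1$. ∎

Taking $w_u=e^\mu/\mu^2$ and $k_u=(1-\mu)/\mu^2$ shows that $\Pr\{Z=1\}\le\mu e^{-\mu}+o(1)$ for each fixed $\mu\in(0,5/6]$. Independent events attain this value.

### D. Upper bound on the capacity

We now prove Theorem 1(a). Fix a feasible schedule for $M$ flows and a horizon $H$ that is a multiple of $S$.

*An auxiliary system.* Divide $[0,H)$ into cells of length $\delta$, where $S/\delta$ is an integer. For each flow and cell, create a *virtual packet*, which is present if that flow has an arrival in that cell. This happens with probability $\pi=1-e^{-\lambda\delta}$. A present virtual packet represents the first such arrival.

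The *list* of a virtual packet consists of the first $R$ slots of its flow that start at or after the end of the cell. We remove from the list any slot that ends more than $d$ after the end of the cell. A present virtual packet transmits in each slot of its list until it succeeds. An attempt fails exactly when there is a channel error or a virtual packet of another flow transmits.

By induction over the slots, the event that a given virtual packet transmits in a given slot is increasing in the independent presence and error bits.

*Comparison with the real system.* Whenever a virtual packet transmits, the real packet it represents is still queued. This too follows by induction over the slots. Each earlier slot on its list had an error or a virtual transmission from another flow. In the second case, that flow was backlogged and transmitted in the real system as well. So the packet's own flow had no real success in these slots. There are fewer than $R$ of them, so the packet has not been discarded either.

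It follows that if a real packet arrives at an empty queue and is timely, its virtual packet succeeds.

Now consider a timely packet that arrives at a nonempty queue. Let $h$ be the head-of-line packet at that moment. Packet $h$ leaves at the end of one of the first $R$ slots that its flow can use after $h$ reaches the head of the line. The new packet must arrive within time $d$ before the end of one of these slots.

The time at which $h$ reaches the head of the line is a stopping time, and it determines these $R$ slots. By the strong Markov property, the expected number of such arrivals is at most $Ra$ for each $h$. Thus

$$
\mathbb E[\text{timely packets that arrive in }[0,H)\text{ at a nonempty queue}]\le Ra\,\lambda MH. \tag{14}
$$

Let $L_H$ be the expected number of real arrivals in $[0,H)$ that are not timely. The expected number of present virtual packets that never succeed is then at most $L_H+Ra\lambda MH$.

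*A potential function.* Give a present virtual packet potential $v_j$ after $j$ failures, and potential $0$ after a success. Its $j$-th attempt lowers the potential by $v_j\mathbf 1\{\text{success}\}-k_j$.

Fix a slot. Let $E_u$ be the event that virtual packet $u$ transmits in it, and let $j(u)$ be the position of the slot on its list. For $u$ to succeed, there must be no error. In addition, either $u$ is alone, or another virtual packet of the same flow transmits too. The latter requires a further arrival of that flow in an interval of length at most $d$. The error in the slot is independent of the events $E_u$, so

$$
\Pr\{u\text{ succeeds in this slot}\}\le q\,(c_u+\pi a).
$$

Set $w_u=qv_{j(u)}$ and $k_u=k_{j(u)}$. Recursion (3) gives (9). If $g_1\le5/6$, then (4) gives $k_j\ge6/25$ for every $j$. Moreover, $\xi\le\pi\to0$ as $\delta\to0$, and $\mu\le Ma$.

By Lemma 2, the expected decrease of the potential in this slot is at most $\rho+o(1)$, plus $\Lambda\pi a$ for each list containing the slot. There are at most $(H+d)/S$ relevant slots, and each list has at most $R$ entries. A packet that never succeeds ends with potential at most $\Lambda$. Summing over the slots and letting $\delta\to0$ yields

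$$
v_0\lambda MH-\Lambda\,(L_H+Ra\lambda MH)\le\rho\,\frac{H+d}S+R\Lambda a\,\lambda MH .
$$

Divide by $H/S$ and let $H\to\infty$. Since $\limsup L_H/(\lambda MH)\le\varepsilon$, identity (5) gives

$$
M\lambda S\left(\frac1\eta-2R\Lambda a\right)\le\rho .
$$

This proves Theorem 1(a). ∎

### E. A schedule that attains the bound

We now prove Theorem 1(b). Decrease the optimal loads $g_j$ slightly, so that $s_R<\varepsilon$ and the cost in (2) remains arbitrarily close to $1/\eta$. Fix a small $\alpha>0$ and put

$$
m_j=\left\lceil\frac{g_j}{\alpha s_{j-1}}\right\rceil,\qquad G=\prod_{j=1}^Rm_j,\qquad B=\sum_{j=1}^R\frac G{m_j}.
$$

*The schedule.* Arrange $G$ groups of flows in an $m_1\times\dots\times m_R$ grid. A *block* consists of $B$ consecutive slots in $R$ successive stages. Stage $j$ has one slot for each grid line in direction $j$. The members of that slot are all the flows of the groups on the line. As in Elias's product codes [17], the grid will make the relevant histories independent.

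A period consists of $L=\lfloor d/(BS)\rfloor-1$ blocks, each serving its own grid. Its length $T=LBS$ satisfies $T+BS\le d$. Put $\theta=\lambda T\le a$, and place $K=\lfloor\alpha/\theta\rfloor$ flows in each group. Every flow has $R$ slots per period, all within one block.

For fixed $\alpha$, the sporadic limit gives $L\to\infty$ and $\theta\to0$. The load satisfies

$$
M\lambda S=\frac{GK\theta}B\longrightarrow\frac{\alpha}{\sum_j1/m_j}.
$$

As $\alpha\to0$, this tends to $\big(\sum_js_{j-1}/g_j\big)^{-1}$. It remains to bound the violation ratio.

*Queueing is negligible.* A packet that is at the head of its queue when its block starts leaves during that block. Hence the queue length at block starts is dominated by the stationary chain $W'=(W-1)^++\mathrm{Poisson}(\theta)$. This chain has $\Pr\{W=0\}=1-\theta$, so

$$
\Pr\{W\ge2\}=1-(1-\theta)e^\theta\le\theta^2 .
$$

Call a block *regular* if no member flow holds two or more packets at its start and none receives a packet during it. A block is irregular with probability at most

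$$
GK(\theta^2+\theta/L)\le G\alpha(\theta+1/L)\to0 .
$$

A regular block leaves all its queues empty. Suppose that two successive blocks of a grid are regular. Then the second handles exactly the arrivals in the gap between them, and each such packet makes its $j$-th attempt, if needed, in stage $j$.

*Collisions within a block.* It therefore suffices to analyze one block in which each group starts with an independent Poisson number of packets, of mean $\alpha'=K\theta(1-1/L)\to\alpha$. Each packet uses the slots of its group until it succeeds. A group with two or more packets stays active throughout.

Let $r_j$ be the probability that a group is still active after stage $j$. Its state after stage $j-1$ depends only on the groups that share its coordinates $j,\dots,R$, and on the errors in their slots of earlier stages. These collections are disjoint for distinct groups on a line in direction $j$. So those groups enter stage $j$ independently.

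A packet that is alone in its group and reaches stage $j$ therefore fails there with probability

$$
f_j=1-q(1-r_{j-1})^{m_j-1},\qquad\text{where}\qquad r_j=\alpha'e^{-\alpha'}f_1\cdots f_j+O(\alpha^2).
$$

Take the sporadic limit and then let $\alpha\to0$. Induction on $j$ gives $m_jr_{j-1}\to g_j$ and $f_j\to1-qe^{-g_j}$.

Finally, tag a packet of any flow. The other arrivals remain Poisson. The tagged packet arrives during one of its own blocks with probability $1/L$. It shares its group with another arrival in the gap with probability at most $\alpha$. If it succeeds in its next block, its delay is at most $T+BS\le d$. Its violation probability is thus at most

$$
f_1\cdots f_R+\alpha+o(1).
$$

For small $\alpha$, this is eventually below $\varepsilon$, because $s_R<\varepsilon$. This proves Theorem 1(b). ∎

### F. Even spacing and strict reliability targets

The construction bunches the slots of a flow, so that almost every packet starts in stage 1. This lets the later slots be shared by more flows. The evenly spaced slots selected in [1] do not have this property.

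**Proposition 1.** Suppose that each flow $i$ holds a single agreement with one slot every $T_i$, and that slots may be shared arbitrarily. If all violation ratios are at most $\varepsilon$, then the load $\ell=M\lambda S$ satisfies

$$
\left(\frac{p+\ell}{1+\ell}\right)^R\le\varepsilon+\frac{2Ra}{1-\varepsilon}.
$$

*Proof.* Feasibility requires $\lambda T_i\le a':=a/(1-\varepsilon)$. Say that a member *hits* a slot if it has had an arrival since the start of its previous slot. In that case it transmits. Let $\Gamma_t$ be the sum of $\lambda T_i$ over the members of slot $t$. The average of $\Gamma_t$ over a common period is $\ell$.

Fix a flow. Its slot $t$ has an error or is hit by another flow with probability at least

$$
1-qe^{-\Gamma_t}-a'\ge\phi(\Gamma_t)-a',\qquad\phi(x)=\frac{p+x}{1+x}.
$$

These events are independent across slots and independent of the flow's own arrivals. So the next $R$ slots $t_1,\dots,t_R$ of a packet are all blocked with probability at least $\prod_j\phi(\Gamma_{t_j})-Ra'$. If they are, and the packet arrived at an empty queue, it is lost.

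For a typical packet, each $t_j$ is distributed over the common period in proportion to $\Gamma_t$. The function $x\ln\phi(x)$ is convex, since its second derivative is

$$
\frac{2p+x}{(p+x)^2}-\frac{2+x}{(1+x)^2}\ge0 .
$$

Jensen's inequality gives $\mathbb E\ln\phi(\Gamma_{t_j})\ge\ln\phi(\ell)$. A second application gives $\mathbb E\prod_j\phi(\Gamma_{t_j})\ge\phi(\ell)^R$. By (14), $\varepsilon\ge\phi(\ell)^R-Ra'-Ra$. ∎

As $\varepsilon$ approaches its floor $p^R$, all $g_j$ tend to zero. Theorem 1 is then exact, and $\eta$ has a closed asymptotic form.

**Corollary 1.** If $p>0$ and $\varepsilon=(1+\beta)p^R$ with $\beta\downarrow0$, then

$$
\eta\sim\frac{p\,\beta}{q\left(\sum_{j=0}^{R-1}p^{j/2}\right)^2}.
$$

If $p=0$ and $\varepsilon\downarrow0$, then, with $\tau_j=2^{R-j}/(2^R-1)$,

$$
\eta\sim\varepsilon^{1/(2^R-1)}\prod_{j=1}^R\tau_j^{\tau_j}.
$$

*Proof.* For $p>0$, the constraint in (2) becomes $\sum_jg_j\le(1+o(1))p\beta/q$, and $s_{j-1}\sim p^{j-1}$. The Cauchy–Schwarz inequality, with equality when $g_j$ is proportional to $p^{(j-1)/2}$, gives the first formula.

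For $p=0$, we have $g_j\sim s_j/s_{j-1}$, so the cost is asymptotic to $\sum_js_{j-1}^2/s_j$. Its terms satisfy

$$
\prod_j\left(s_{j-1}^2/s_j\right)^{\tau_j}=s_R^{-1/(2^R-1)}.
$$

The weighted arithmetic–geometric mean inequality gives the second formula. Equality holds when the terms are proportional to the $\tau_j$, and all loads tend to zero for this choice. ∎

On an error-free channel, Proposition 1 limits a single evenly spaced agreement to load $O(\varepsilon^{1/R})$ in the sporadic limit. The optimum has order $\varepsilon^{1/(2^R-1)}$. For $R\ge2$, the ratio between them is unbounded as $\varepsilon\to0$.

### G. Model limitations

- The exact capacity is proved only for $g_1\le5/6$. For larger $g_1$, a factor of at most $1.126$ remains between the bounds.
- The capacity formula is asymptotic. Theorem 1(a) is informative only when $2R\Lambda a$ is small compared with $1/\eta$. It does not cover the numerical example of [1], where packets arrive every 16 ms and deadlines are several milliseconds.
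- Loss and lateness share one budget. If loss must stay at exactly $p^R$, there is no room for collisions.
- Carrier sensing, capture, correlated errors, and schedules that react to traffic are outside the model.

## IV. Numerical results

### A. Performance evaluation

Table II evaluates (3) and (4) for $p=0.1$, as in [1], and $\varepsilon=2\cdot10^{-3}$. The values are rounded. Every row has $g_1<5/6$, so the last column is the exact limiting load over all schedules.

**Table II. Limiting capacity.**

| Retry limit $R$ | First-stage load $g_1$ | Load $\eta$ |
|---|---|---|
| 3 | 0.063 | 0.040 |
| 5 | 0.54 | 0.23 |
| 7 | 0.81 | 0.30 |

For $R=3$, the optimal loads are approximately $(0.063,\,0.023,\,0.008)$. The numbers of flows sharing a slot in the three stages are in the ratio $1:2.4:6.6$. By Proposition 1, a single evenly spaced agreement per flow carries less than $0.030$, so bunching gains at least about $35\%$.

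By (1), the gain over every dedicated schedule is at least $(1-\varepsilon)(\eta-o(1))/a$. This grows without bound as the flows become more sporadic.

### B. Discussion and future research directions

Under overbooking, the retry limit has a large effect on capacity. With $R=3$, channel errors already use half of the violation budget, and no schedule can carry more than about one packet per 25 slots. Raising $R$ to 7 multiplies the limiting capacity by more than seven.

Two extensions would be useful. One is to remove the condition $g_1\le5/6$, for which it would suffice to prove the second claim of Lemma 2 for all $k_u\ge0$. The other is to determine the capacity at fixed $a$, where a flow's own queue matters and dedicated slots become competitive.

## V. Conclusion

We have bounded the gain from overbooking R-TWT slots for sporadic Poisson flows with a retry limit. Bunched schedules carry the load $\eta$ given by (2), while the load of dedicated schedules vanishes. No schedule fixed in advance does better when the first-stage load is at most $5/6$. Elsewhere in the range $p^R<\varepsilon<(1-q/e)^R$, none does better by more than $12.6\%$.
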